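# THE EXACT LIMIT OF COORDINATEWISE ADAPTIVITY IN NEWTON'S METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The adaptive stochastic Newton method SN-GAG divides a Newton direction coordinatewise by an Adam-type denominator. We determine how much rescaling of this kind Newton's method tolerates when Hessians are exact. Let the objective be $C^3$ and strongly convex with condition number $\kappa$, and let the coordinatewise learning rates lie in an interval whose endpoints have ratio $\chi$. Put $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The classical descent argument requires $\chi<\rho^{-2}$. We prove that, for sufficiently small constant steps, the true dimension-free threshold is $\rho^{-4}$. Below it every rescaling converges linearly, and above it a diagonal rescaling can trap the iterates forever. For SN-GAG with possibly non-convex components whose gradient entries are bounded by $\gamma$, the critical denominator offset is exactly $\gamma/(\rho^{-4}-1)\sim\gamma\sqrt\kappa/8$. Without a gradient bound, there is one strongly convex function on $\mathbb R^3$ on which full-batch SN-GAG diverges, from suitable initial points, for every choice of hyper-parameters.

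## 1 INTRODUCTION

We study the finite-sum problem

$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad \mu I\preceq\nabla^2F(x)\preceq LI. \tag{1}$$

The paper *Adaptive Second-Order Stochastic Optimization*, cited below as [ASSO], proposes to choose the learning rates of a stochastic Newton method by an adaptive gradient rule. Without momentum and sampling, its method SN-GAG has the form

$$x_{k+1}=x_k-\eta D_kN(x_k),\qquad N(x)=\nabla^2F(x)^{-1}\nabla F(x), \tag{2}$$

where $D_k$ is positive and diagonal. [ASSO] claims linear convergence with no restriction on how unequal the entries of $D_k$ are.

Two facts make this plausible. A positive diagonal rescaling of the negative gradient is always a descent direction. Also, on a quadratic $N(x)=x-x_*$, so (2) contracts each coordinate separately for small $\eta$. In general, however, (2) multiplies the gradient by a product of two positive definite matrices, and the step can go uphill. We determine when such steps can prevent convergence.

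### 1.1 RELATED WORK

**Products of Preconditioners.** For positive definite matrices with condition numbers at most $\kappa$ and $\chi$, the symmetrized product is always positive definite exactly when $(\sqrt\kappa-1)(\sqrt\chi-1)<2$ (Strang, 1962; see also Gustafson, 1968). This is the condition $\chi<\rho^{-2}$, and it is the best general guarantee for (2) that we know of. Diagonal gains on Newton directions also occur in extremum seeking, where Ghaffari et al. (2012) and Rodrigues et al. (2026) analyze local quadratic models. Bolte & Pauwels (2020) construct a non-convergent unscaled Newton flow for a convex function, which cannot occur under (1).

**Non-convergence of Adaptive Methods.** Counterexamples for Adam were given by Reddi et al. (2018), Wang & Klabjan (2022) and Heilman & Mohanty (2026). They rely on variation between sampled gradients. Zhang et al. (2026) show that, once the problem class is fixed, suitable momentum parameters make Adam converge to critical points or to a neighborhood of them. In our examples the problem is fixed first, and no momentum parameters restore global convergence.

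**Envelopes and Interpolation.** Our Lyapunov function is the smooth case of the forward-backward envelope (Patrinos & Bemporad, 2013). Our lower bound uses the reduction of smooth strongly convex interpolation to convex interpolation (Taylor et al., 2017). Goujaud et al. (2023) used interpolated cycles to prove limits of the heavy-ball method. Here the Hessians must be prescribed as well, and one function must defeat all small learning rates.

### 1.2 MAIN CONTRIBUTIONS

All results concern exact Hessians.

1. For $\chi<\rho^{-4}$ and small $\eta$, the rescaled method converges linearly, even with momentum, variance reduction and non-diagonal $D_k$ (Theorem 1).
2. In unrestricted dimension, $\rho^{-4}$ is sharp for every $\kappa>1$, already for diagonal $D_k$ (Theorem 2).
3. The denominators of SN-GAG attain this threshold on sums of two possibly non-convex components (Theorem 3). This refutes Theorems 1 and 2 of [ASSO] and supplies a sharp replacement.
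4. Without a gradient bound, a single three-dimensional function defeats all hyper-parameters, from initial points that depend on them (Theorem 4).

## 2 PRELIMINARIES

### 2.1 BASIC NOTATIONS

We write $x_*$ for the minimizer of $F$, and $F_S=|S|^{-1}\sum_{i\in S}f_i$. Squares, roots and absolute values of vectors act entrywise. Throughout,

$$\kappa=\frac L\mu>1,\qquad\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\Omega=\{x:\|\nabla F(x)\|\le\kappa\|\nabla F(x_0)\|\}.$$

### 2.2 SN-GAG

The hyper-parameters are $\eta,\epsilon>0$, $\alpha_1,\alpha_2\in[0,1]$, $\beta_1,\beta_2\in[0,1)$ and the epoch length $K$. We number the inner iterations consecutively and put $\tilde x_k=x_{K\lfloor k/K\rfloor}$. Starting from $G_{-1}=U_{-1}=0$, and given batches $S_k$, SN-GAG with exact Hessians computes

$$\begin{aligned}
p_k&=\nabla^2F(x_k)^{-1}\big[\nabla F_{S_k}(x_k)-\nabla F_{S_k}(\tilde x_k)+\nabla F(\tilde x_k)\big],\\
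G_k&=\beta_1G_{k-1}+(1-\beta_1)p_k,\qquad m_k=\alpha_1G_k+(1-\alpha_1)p_k,\\
x_{k+1}&=x_k-\eta D_km_k,
\end{aligned}\tag{3}$$

where

$$\begin{aligned}
U_k&=\beta_2U_{k-1}+(1-\beta_2)(\nabla F_{S_k}(x_k))^2,\\
s_k&=\sqrt{\alpha_2U_k+(1-\alpha_2)(\nabla F_{S_k}(x_k))^2},\qquad D_k=\operatorname{diag}(s_k+\epsilon)^{-1}.
\end{aligned}\tag{4}$$

We evaluate the Hessian at the current iterate and carry $G_k,U_k$ across epochs. We place $\epsilon$ outside the root, as the proofs in [ASSO] do; its Algorithm 1 prints it inside. Iteration (2) is the case $n=1$, $\alpha_1=0$ of (3).

### 2.3 ASSUMPTIONS

**Assumption 1.** *Each $f_i$ is $C^3$ with Lipschitz gradient, and $\mu I\preceq\nabla^2F\preceq LI$ everywhere.*

**Assumption 2.** *For all $i$ and all $x\in\Omega$, $\|\nabla f_i(x)\|_\infty\le\gamma$.*

Assumption 2 is used only in Theorem 3.

## 3 NEWTON ALGORITHMS WITH GENERAL RESCALING

### 3.1 CONVERGENCE BELOW THE THRESHOLD

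**Theorem 1.** *Let Assumption 1 hold. Fix $x_0,\alpha_1,\beta_1,K$, $\lambda>0$ and $1\le\chi<\rho^{-4}$, and put*

$$\omega=\sin\big(2\arctan\chi^{-1/2}-2\arctan\rho^2\big)>0,\qquad c=(1-\alpha_1\beta_1)\,\omega\lambda/\kappa^2.$$

*There is $\eta_0>0$ with the following property. Run (3) with $0<\eta\le\eta_0$, any batches, and any symmetric matrices $D_k$ such that $\lambda I\preceq D_k\preceq\chi\lambda I$ whenever $x_0,\dots,x_k\in\Omega$. Then for all $k$,*

$$\|\nabla F(x_k)\|^2\le\kappa^2(1-c\eta)^k\|\nabla F(x_0)\|^2.$$

*Proof.* See Appendix A. □

### 3.2 NON-CONVERGENCE ABOVE THE THRESHOLD

**Theorem 2.** *Let $\kappa>1$ and $\chi>\rho^{-4}$. There are a dimension $d$, a $C^\infty$ function $F$ satisfying (1) with $L/\mu=\kappa$, a smooth diagonal matrix field $D(x)$ with entries in $[1/\chi,1]$, and a nonempty open set of initial points such that, for all sufficiently small $\eta$, iteration (2) with $D_k=D(x_k)$ satisfies*

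$$x_k\in\Omega\quad\text{and}\quad\|\nabla F(x_k)\|\ge\tfrac12\|\nabla F(x_0)\|>0\qquad\text{for all }k. \tag{5}$$

*Proof.* See Appendices B and C. □

**Remark 1:** The true threshold is the square of the descent threshold. For $\kappa=4$, descent is guaranteed for $\chi<9$, whereas convergence is guaranteed for $\chi<81$.

## 4 CONVERGENCE ANALYSIS FOR SN-GAG

The rescaling in Theorem 2 is chosen adversarially. We now show that the specific rule (4) can be just as harmful.

### 4.1 THE BOUNDED GRADIENT CASE

**Theorem 3.** *For $\kappa>1$ and $\gamma>0$, define*

$$\epsilon_*=\frac{\gamma}{\rho^{-4}-1}=\gamma\,\frac{(\sqrt\kappa-1)^4}{8\sqrt\kappa\,(\kappa+1)}.$$

*(a) Let $\epsilon>\epsilon_*$ and let Assumptions 1 and 2 hold. For all $\alpha_1,\alpha_2,\beta_1,\beta_2,K$ and all sufficiently small $\eta$, SN-GAG converges linearly along every sequence of batches.*

*(b) Let $0<\epsilon<\epsilon_*$. In some dimension there are two $C^\infty$ components, not necessarily convex, and a nonempty open set of initial points for which Assumptions 1 and 2 hold and the following is true. For all $\alpha_1,\alpha_2,\beta_1,\beta_2,K$ and all sufficiently small $\eta$, SN-GAG satisfies (5) along every sequence of batches of size one.*

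*Proof.* Part (a) is Theorem 1 with $\lambda=1/(\gamma+\epsilon)$ and $\chi=1+\gamma/\epsilon$. Part (b) is proved in Appendix C. □

**Remark 2:**

1. When $\epsilon>\epsilon_*$, the effective learning rates differ by a factor less than $\rho^{-4}=1+8/\sqrt\kappa+O(1/\kappa)$. A worst-case guarantee on ill-conditioned problems therefore leaves almost no adaptivity.
2. Theorems 1 and 2 of [ASSO] claim linear convergence on strongly convex problems for $\eta=1/(2L(1-\alpha_1\beta_1))$ and $K>2\kappa$. The instance in (b) meets their hypotheses with a full Hessian batch. Replacing $f_i(x)$ by $f_i(tx)/t$ divides the iterates by $t$, preserves $\kappa$ and $\gamma$, and multiplies $L$ by $t$. For large $t$, part (b) covers their learning rate, so both claims are false.

### 4.2 THE UNBOUNDED GRADIENT CASE

The next example has neither sampling nor non-convex components.

**Theorem 4.** *There is a $C^\infty$ function $F:\mathbb R^3\to\mathbb R$ satisfying Assumption 1 with $n=1$ and the following property. For every choice of hyper-parameters, there is a nonempty open set of initial points from which SN-GAG gives $\|x_k\|\to\infty$. This remains true if $\eta$ is replaced by any bounded positive sequence with $\sum_k\eta_k=\infty$.*

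*Proof.* See Appendix D. □

## 5 CONCLUSION

With exact Hessians and small steps, the critical ratio of coordinatewise learning rates for Newton's method is $\rho^{-4}$, and SN-GAG attains it. The order of the two preconditioners is responsible. For the reversed flow $\dot x=-(\nabla^2F)^{-1}D\nabla F$ we have $\frac d{dt}\nabla F=-D\nabla F$, so there is no threshold.

Our admissible learning rate $\eta_0$ depends on the instance. The dimension of the sharp examples depends on $\kappa$ and on the distance to the threshold. We do not settle the boundary case $\chi=\rho^{-4}$, the threshold in a fixed dimension, or the critical $\epsilon$ for convex components.

# A PROOFS FOR THE CONVERGENT CASE

Auxiliary symbols are local to each appendix. We first bound the effect of the two moving averages. Put $a_k=1-\alpha_1\beta_1^{k+1}$ and $b_k=1-\alpha_2\beta_2^{k+1}$. Fix $\theta>1$ with $\theta^2\max(\beta_1,\beta_2)<1$.

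**Lemma 1.** *Let Assumption 1 hold. Suppose that $x_0,\dots,x_k$ lie in a set on which $N$ is Lipschitz, and that $\|x_{j+1}-x_j\|\le\Delta\theta^{k-j}$ for $j<k$. Then*

$$\|m_k-a_kN(x_k)\|\le C\Delta.$$

*If also $\Phi\ge0$ is a Lipschitz map with $\big\||\nabla F_{S_j}(x_j)|-\Phi(x_j)\big\|_\infty\le\nu$ for $j\le k$, then*

$$\|s_k-\sqrt{b_k}\,\Phi(x_k)\|_\infty\le\nu+C\Delta.$$

*The constant $C$ depends only on $\theta,\beta_1,\beta_2,K,\mu$ and the Lipschitz constants.*

*Proof.* Both $\|x_j-x_k\|$ and $\|x_j-\tilde x_j\|$ are at most $C\Delta\theta^{k-j}$. Since $\|p_j-N(x_j)\|\le C\|x_j-\tilde x_j\|$, we get $\|p_j-N(x_k)\|\le C\Delta\theta^{k-j}$. The vector $m_k$ is a combination of the $p_j$ with weights in $[0,\beta_1^{k-j}]$ that sum to $a_k$. Summing a geometric series gives the first bound.

Each entry of $s_k$ is a weighted $\ell_2$ norm of past gradient entries, with weights in $[0,\beta_2^{k-j}]$ that sum to $b_k$. The triangle inequality for this norm gives the second bound. □

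## A.1 PROOF OF THEOREM 1

Write $g=\nabla F(x)$ and $H=\nabla^2F(x)$, and define

$$V(x)=F(x)-F(x_*)-\frac{\|g\|^2}{2(L+\mu)}.$$

The bounds $\|g\|^2/(2L)\le F(x)-F(x_*)\le\|g\|^2/(2\mu)$ give

$$\frac{\|g\|^2}{2\kappa(L+\mu)}\le V(x)\le\frac{\kappa\|g\|^2}{2(L+\mu)}. \tag{6}$$

We have $\nabla V=MN$ with $M=H-H^2/(L+\mu)$. The spectrum of $M$ lies in $[\mu L/(L+\mu),(L+\mu)/4]$, so its condition number is at most $(\kappa+1)^2/(4\kappa)$.

By Kantorovich's inequality, a positive definite matrix with condition number at most $t$ turns any vector by an angle of at most $2\arctan\frac{\sqrt t-1}{\sqrt t+1}$. For $M$ this bound is $2\arctan\rho^2$. For $\lambda I\preceq D\preceq\chi\lambda I$ it is $\pi/2-2\arctan\chi^{-1/2}$. Adding the two angles gives

$$\langle\nabla V,DN\rangle\ge\omega\|MN\|\|DN\|\ge\omega\lambda N^TMN\ge\frac{\omega\lambda\|g\|^2}{\kappa(L+\mu)}\ge\frac{2\omega\lambda}{\kappa^2}V. \tag{7}$$

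We prove $V(x_k)\le A_k:=(1-c\eta)^kV(x_0)$ by induction. Take $\eta$ so small that $2c\eta<1$ and $(1-c\eta)^{-1/2}\le\theta$. Constants $C$ below do not depend on $k$, $\eta$, the batches or the matrices $D_j$.

Suppose the claim holds for all $j\le k$. By (6), $x_j\in\Omega$ and $\|x_j-x_*\|\le C\sqrt{A_j}$. Since $\sqrt{A_i}\le\theta^{j-i}\sqrt{A_j}$ for $i\le j$, we obtain in turn

$$\|p_j\|\le C\sqrt{A_j},\qquad\|m_j\|\le C\sqrt{A_j},\qquad\|x_{j+1}-x_j\|\le C\eta\sqrt{A_k}\,\theta^{k-j}\qquad(j\le k).$$

The maps $N$ and $\nabla V$ are Lipschitz on a ball containing a neighborhood of the compact set $\Omega$. Lemma 1 gives $\|m_k-a_kN(x_k)\|\le C\eta\sqrt{A_k}$. Also $a_k\ge1-\alpha_1\beta_1$ and $\|\nabla V(x_k)\|\le C\sqrt{A_k}$. Taylor's formula and (7) yield

$$V(x_{k+1})\le(1-2c\eta)V(x_k)+C\eta^2A_k\le A_{k+1}$$

for small $\eta$. This completes the induction, and (6) gives the theorem. □

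# B CONSTRUCTION OF A STABLE CYCLE

Let $e=(1,\dots,1)/\sqrt d$. The cycle will lie in a region where the gradient is almost a constant multiple of $e$, so we first replace the gradient by $e$.

**Proposition 1.** *Let $\kappa>1$ and $\chi>\rho^{-4}$. In some dimension there are a $C^\infty$ function $F_1$ with $\mu I\preceq\nabla^2F_1\preceq\kappa\mu I$ for some $\mu>0$, a smooth diagonal field $D(x)$ with entries in $[1/\chi,1]$, and finitely many disjoint open sets $O_j$ such that, with $Z=(\nabla^2F_1)^{-1}e$:*

*(i) on each $O_j$, the field $Z$ is constant and has no zero entry;*

*(ii) $D=I$ outside a compact subset of $\bigcup_jO_j$;*

*(iii) $\dot x=-D(x)Z(x)$ has an asymptotically stable periodic orbit.*

Choose a prime $m$ and an integer $2\le\ell<m/2$ such that $r=\sqrt{\ell/(m-\ell)}$ satisfies $\chi^{-1/4}<r<\rho$. Put $d=m^2$ and $q=(1+r)/(1-r)$. Then $1<q^2<\kappa$, so we can fix $\mu<1$ with $L:=\kappa\mu>q^2$.

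## B.1 TWO EXTREMAL MOVES

**Lemma 2.** *Let $u\perp e$ be a unit vector with $u_i/e_i\in\{-r,1/r\}$ for all $i$, and put $Q=q^2+1$. Let $H^+$ have eigenvalue $1$ on $e-qu$ and $Q/2$ on its orthogonal complement. Let $H^-$ have eigenvalue $q^2$ on $qe+u$ and $Q/2$ on its orthogonal complement. Define*

$$v^+=(q-q^{-1})e+(q^2+3)u,\qquad v^-=-(q-q^{-1})e-(3+q^{-2})u,\qquad Z^\pm=(H^\pm)^{-1}e.$$

*Then $H^\pm v^\pm=\pm Q\big((q-q^{-1})e+2u\big)$. Moreover, $Z^\pm$ has no zero entry, and each ratio $-v^\pm_i/Z^\pm_i$ equals $Q^2r^2/q$ or $Q^2r^{-2}/q$.*

*Proof.* The vectors $qe+u$ and $e-qu$ are orthogonal, and

$$v^+=2(qe+u)-\tfrac Qq(e-qu),\qquad v^-=\tfrac2q(e-qu)-\tfrac Q{q^2}(qe+u),\qquad Qe=q(qe+u)+(e-qu).$$

These identities give the formula for $H^\pm v^\pm$, as well as

$$Q^2Z^+=(3q^2+1)e-(q^3-q)u,\qquad Q^2Z^-=(q^2+3)e-(q-q^{-1})u.$$

Substituting $r=(q-1)/(q+1)$ gives the following entries.

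| $u_i/e_i$ | $QZ_i^+/e_i$ | $-v_i^+/(Qe_i)$ | $QZ_i^-/e_i$ | $-v_i^-/(Qe_i)$ |
|---|---|---|---|---|
| $-r$ | $q+1$ | $r^2(q+1)/q$ | $(q+1)/q$ | $r^2(q+1)/q^2$ |
| $1/r$ | $-(q-1)$ | $-r^{-2}(q-1)/q$ | $(q-1)/q$ | $r^{-2}(q-1)/q^2$ |

The remaining claims follow from the table. □

Thus the uphill move $v^+$ and the downhill move $v^-$ are both Newton directions under a diagonal rescaling with ratio $r^{-4}<\chi$.

## B.2 A CLOSED POLYGON

Index the coordinates by $(i,i')\in\mathbb Z_m^2$. For $j\in\mathbb Z_m$, let $\sqrt d\,u^{(j)}$ have entry $1/r$ when $i\in\{j,\dots,j+\ell-1\}$, and $-r$ otherwise. Define $w^{(j)}$ in the same way using $i'$. All these vectors satisfy the hypothesis of Lemma 2, and every $u^{(j)}$ is orthogonal to every $w^{(j')}$. Furthermore,

$$\sum_ju^{(j)}=0,\qquad\langle u^{(j)},u^{(j+1)}\rangle=1-\frac m{\ell(m-\ell)}\ge0.$$

If $\sum_jc_ju^{(j)}=0$, subtracting consecutive coordinates gives $c_i=c_{i-\ell}$. Since $m$ is prime, all $c_i$ are equal. The closed polygon with sides $u^{(0)},\dots,u^{(m-1)}$ therefore has affinely independent vertices, so its non-adjacent sides are disjoint. Choose an integer $R$ such that, after dilation by $R$, they are at distance at least 1.

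Let $J=mR$. Let $u_0,\dots,u_{J-1}$ list the $u^{(j)}$ in order, each repeated $R$ times, and define $w_j$ likewise. For $a\in\mathbb R/J\mathbb Z$, put $\bar u(a)=\int_0^au_{\lfloor t\rfloor}dt$, and define $\bar w$ likewise. With $|a-a'|$ denoting circular distance,

$$\|\bar u(a)-\bar u(a')\|^2\ge\tfrac12\min(1,|a-a'|)^2, \tag{8}$$

and the same holds for $\bar w$. On equal or adjacent sides, this follows from the nonnegative inner products and $s^2+t^2\ge(s+t)^2/2$. On other pairs of sides it follows from the choice of $R$.

For small $\delta\ge0$, define a closed polygon of points $P=(\xi,\zeta)\in\mathbb R^d\times\mathbb R^d$. It starts at the origin and, for $j=0,\dots,J-1$, traverses the following four edges.

| edge | $\Delta\xi$ | $\Delta\zeta$ |
|---|---|---|
| up | $qe+u_j$ | $-q^{-1}e+(q^2+2)u_j$ |
| link | $-\delta e$ | $-\delta e$ |
| down | $(2\delta-q)e-(2+q^{-2})w_j$ | $(2\delta+q^{-1})e-w_j$ |
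| link | $-\delta e$ | $-\delta e$ |

We call the up and down edges *long*.

**Lemma 3.** *We have $\oint\langle\xi,d\zeta\rangle=0$, so*

$$\mathcal G(P,P')=\int_P^{P'}\langle\xi-\xi(P),d\zeta\rangle$$

*does not depend on the arc chosen. For small $\delta>0$, $\mathcal G(P,P')>0$ for all distinct positions $P,P'$ on the polygon.*

*Proof.* The integral splits over three orthogonal subspaces. On the span of the $u_j$, and on the span of the $w_j$, the component of $\zeta$ is a fixed multiple of that of $\xi$. These two parts of the closed integral vanish. In each round, the $e$-components trace the planar quadrilateral with vertices $0,v,v+l,-l$, where $v=(q,-q^{-1})$ and $l=(-\delta,-\delta)$. Its diagonals are parallel, so its signed area is zero. This proves the first claim.

*Nearby edges.* Suppose an arc from $P$ to $P'$ consists of a fraction $s$ of an up edge, a link piece with increment $-\tau e$, and a fraction $t$ of a down edge, in this order or the reverse. Here $s,\tau,t\ge0$ are not all zero. For consecutive straight pieces,

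$$2\mathcal G=\sum_i\langle\Delta\xi_i,\Delta\zeta_i\rangle+2\sum_{i<j}\langle\Delta\xi_i,\Delta\zeta_j\rangle.$$

Traveling against the orientation negates all increments, which leaves these products unchanged. Up to an error $O(\delta)(s^2+\tau^2+t^2)$, the two orders give respectively

$$s^2+t^2+(qs+t/q-\tau)^2$$

and

$$(q^2+1)s^2+\tau^2+(1+q^{-2})t^2+2qt\tau+2s\tau/q+2st.$$

On the nonnegative orthant, each is at least a positive constant times $s^2+\tau^2+t^2$. Hence $\mathcal G>0$ for small $\delta$.

*Other edges.* For every remaining pair of edges, both arcs between them contain a full long edge. By compactness and continuity in $\delta$, it suffices to prove positivity for distinct positions when $\delta=0$.

In that case, parametrize up edges by $(a,b)=(j+t,j)$ and down edges by $(a,b)=(j+1,j+t)$, with $t\in[0,1]$. Put $h=a-b\in[0,1]$. Then

$$\xi=qhe+\bar u(a)-(2+q^{-2})\bar w(b),\qquad\zeta=-q^{-1}he+(q^2+2)\bar u(a)-\bar w(b),$$

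and therefore

$$2\mathcal G=(q^2+2)\|\Delta\bar u\|^2+(2+q^{-2})\|\Delta\bar w\|^2-(\Delta h)^2.$$

If the circular distance in $a$ or in $b$ is at least 1, then (8) and $|\Delta h|\le1$ give $2\mathcal G\ge q^{-2}/2$. Otherwise, lift the periodic staircase $(a,b)$ to the plane so that $|\Delta a|<1$. Then $|\Delta b|<2$, so $|\Delta b|$ is the circular distance because $J\ge5$. The staircase is monotone, so $\Delta a\,\Delta b\ge0$ and $(\Delta h)^2\le(\Delta a)^2+(\Delta b)^2$. Now (8) gives

$$2\mathcal G\ge\tfrac12q^{-2}\big((\Delta a)^2+(\Delta b)^2\big)>0.\qquad\square$$

## B.3 INTERPOLATION OF GRADIENTS AND HESSIANS

Put $x(P)=\xi+\zeta$ and $y(P)=q^2\xi+\zeta$. For distinct positions,

$$\langle\Delta\xi,\Delta\zeta\rangle=\mathcal G(P,P')+\mathcal G(P',P)>0.$$

Hence the $x$-polygon and the $y$-polygon are both simple. Define the convex function

$$\Psi(z)=\max_P\Big\{\int_0^P\langle\xi,d\zeta\rangle+\langle\xi(P),z-\zeta(P)\rangle\Big\}.$$

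By Lemma 3, the maximum at $z=\zeta(P)$ is attained at $P$, so $\xi(P)\in\partial\Psi(\zeta(P))$. The Moreau envelope $E(x)=\min_z\{\Psi(z)+\frac12\|x-z\|^2\}$ is convex with 1-Lipschitz gradient, and $\nabla E(x(P))=\xi(P)$. Thus $F_0=\frac12\|x\|^2+(q^2-1)E$ satisfies

$$I\preceq\nabla^2F_0\preceq q^2I\ \text{ a.e.},\qquad\nabla F_0(x(P))=y(P).$$

Let $\Sigma_1,\dots,\Sigma_{2J}$ be the long edges of the $x$-polygon. They are pairwise disjoint. In the notation of Lemma 2, an up edge has $(\Delta x,\Delta y)=(v^+,H^+v^+)$, and a down edge has $(\Delta x,\Delta y)=(v^-,H^-v^-)+O(\delta)$. After a symmetric $O(\delta)$ correction of $H^-$, each $\Sigma_j$ has a symmetric matrix $H_j$ with $H_j\Delta x=\Delta y$.

By Lemma 2 and continuity, we can fix $\delta>0$ so small that:

- each $H_j$ has spectrum in $(\mu,L)$;
- $Z_j=H_j^{-1}e$ has no zero entry;
- $\Sigma_j$ has direction $-D_jZ_j$ for a diagonal $D_j$ with entries in $(1/\chi,1)$.

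**Lemma 4.** *There is a $C^\infty$ function $F_1$ with $\mu I\preceq\nabla^2F_1\preceq LI$ such that $\nabla F_1=\nabla F_0$ on each $\Sigma_j$, and $\nabla^2F_1=H_j$ near $\Sigma_j$.*

*Proof.* Since $H_j\Delta x=\Delta y$, there is a quadratic $Q_j$ with Hessian $H_j$ that agrees with $F_0$ in value and gradient on $\Sigma_j$. Put $t=\operatorname{dist}(x,\Sigma_j)$. Then

$$|Q_j-F_0|\le Ct^2,\qquad\|\nabla(Q_j-F_0)\|\le Ct.$$

Off $\Sigma_j$, the function $t$ has locally Lipschitz gradient, with $\|\nabla t\|=1$ and $\|\nabla^2t\|\le1/t$ a.e.

We use a standard logarithmic cutoff. Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Put $\vartheta_j=\vartheta(-\Lambda^{-1}\ln t)$. For large $\Lambda$ these cutoffs have disjoint supports, and

$$\|\nabla\vartheta_j\|\le\frac C{\Lambda t},\qquad\|\nabla^2\vartheta_j\|\le\frac C{\Lambda t^2}.$$

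The function $F_0+\sum_j\vartheta_j(Q_j-F_0)$ has Lipschitz gradient and equals $Q_j$ near $\Sigma_j$. Almost everywhere, its Hessian is a convex combination of $\nabla^2F_0$ and one $H_j$, plus $O(1/\Lambda)$. For large $\Lambda$ its spectrum therefore lies in $[\mu,L]$. Convolution with a narrow even mollifier preserves these bounds and changes $Q_j$ only by a constant. □

## B.4 PROOF OF PROPOSITION 1

Take disjoint neighborhoods $O_j$ of the $\Sigma_j$ on which $\nabla^2F_1=H_j$. This gives (i).

*A closed trajectory.* Along the unscaled flow $\dot x=-Z(x)$ we have $\frac d{dt}\nabla F_1=-e$, whatever the Hessian is. Each link of the $y$-polygon has direction $-e$, and $\nabla F_1$ is a diffeomorphism of $\mathbb R^d$. The unscaled flow therefore carries the end of $\Sigma_j$ exactly to the start of $\Sigma_{j+1}$.

Using $D_j$ on $\Sigma_j$ and $I$ in between gives a closed solution of $\dot x=-D(t)Z(x)$. It is simple, because $\nabla F_1$ maps it to the $y$-polygon.

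*Smoothing.* Each jump of $D(t)$ occurs inside some $O_j$, where $Z$ is constant. On a short time interval around the jump, replace $D(t)$ by a smooth convex combination of $I$ and $D_j$ with the same integral. The curve is unchanged outside these intervals. It remains simple, because every coordinate is strictly monotone near a corner and the rest of the curve is at positive distance.

We obtain a smooth embedded closed curve $\Gamma$. Extend $D$ to a thin tube around $\Gamma$ by nearest-point projection, and blend it into $I$ with a cutoff equal to 1 near $\Gamma$. This gives (ii) and makes $\Gamma$ a periodic orbit.

*Stabilization.* Near the midpoint $\bar x$ of $\Sigma_1$, the vector field is the constant $X_1=-D_1Z_1$. Write $x=\bar x+tX_1+z$ with $z\perp X_1$. Add $-\Lambda b(t)\psi(z)z$ to the field, where $b\ge0$ is a smooth bump near 0 with integral 1, and $\psi$ is a cutoff equal to 1 near 0.

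The entries of $D_1$ are interior to $[1/\chi,1]$, and $Z_1$ has no zero entry. For any $\Lambda$, the addition is therefore realized by an admissible smooth change of $D$, provided the support of $\psi$ is small enough.

The orbit $\Gamma$ is unchanged. On a section just after the bump, the derivative of the return map is multiplied by $\exp(-\Lambda)$. For large $\Lambda$ its norm is below 1, which proves (iii). □

# C PROOFS OF THEOREM 2 AND THEOREM 3(b)

Apply Proposition 1. For Theorem 3(b), do so with some $\chi\in(\rho^{-4},1+\gamma/\epsilon)$. Put $X=-DZ$, and let $\mathcal N$ be the closed 1-neighborhood of the stable orbit $\Gamma$.

By stability, there are $\varrho\in(0,1/4)$ and $T>0$ such that solutions of $\dot x=X(x)$ starting within $\varrho$ of $\Gamma$ stay within $1/4$ of it, and are within $\varrho/2$ of it at all times $t\ge T$. Our initial points are those at distance less than $\varrho$ from $\Gamma$.

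**Lemma 5.** *There is $\delta_0>0$ such that the following holds for all small $h>0$. Let $x_{k+1}=x_k+h(X(x_k)+r_k)$. Suppose that, before the first exit from $\mathcal N$, every block of at most $\lceil T/h\rceil$ consecutive indices satisfies $h\sum\|r_k\|\le\delta_0$. Then the iterates never leave $\mathcal N$.*

*Proof.* The field $X$ is Lipschitz on a ball containing $\mathcal N$. Consider a block of $\lceil T/h\rceil$ steps starting within $\varrho$ of $\Gamma$. By the discrete Gronwall inequality, up to and including a first exit, the iterates differ from the exact solution by at most $C(\delta_0+h)$. Make this less than $\varrho/2$. Then no exit occurs, and the block ends within $\varrho$ of $\Gamma$. Now repeat the argument. □

For small $\nu>0$, define

$$F(x)=\nu\langle e,x\rangle+\nu^2F_1(x).$$

Its Hessian bounds have ratio $\kappa$. On $\mathcal N$,

$$\nu N=Z+O(\nu),\qquad\|\nabla F\|=\nu(1+O(\nu)).$$

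Thus $\mathcal N\subset\Omega$, and (5) holds whenever the iterates remain in $\mathcal N$.

## C.1 PROOF OF THEOREM 2

Iteration (2) has the form in Lemma 5 with $h=\eta/\nu$ and $r_k=O(\nu)$. Fix $\nu$ small, and then take $\eta$ small. □

## C.2 PROOF OF THEOREM 3(b)

We design the components so that the denominators (4) reproduce $D(x)$. Put

$$\sigma_i(x)=\epsilon\big(1/D_{ii}(x)-1\big)\in[0,\epsilon(\chi-1)].$$

Let $\tau$ be a smooth 1-periodic triangle wave with $|\tau|,|\tau'|\le1$, such that $|\tau'|=1$ outside two intervals of length $\nu$ per period. Define

$$f_{1}=F+\phi,\qquad f_2=F-\phi,\qquad\phi(x)=\nu\sum_i\sigma_i(x)\tau(x_i/\nu).$$

The function $\phi$ is smooth and compactly supported, so Assumption 1 holds. On $\Omega$ we have $\nabla F=O(\nu)$. Hence, for both components,

$$|\partial_if_{1,2}(x)|=\Phi_i(x)+O(\nu),\qquad\Phi_i(x)=\sigma_i(x)|\tau'(x_i/\nu)|.$$

Since $\epsilon(\chi-1)<\gamma$, Assumption 2 holds for small $\nu$.

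Below, constants in $O(\cdot)$ do not depend on $\nu,\eta,\alpha_1,\alpha_2,\beta_1,\beta_2,K$. The symbol $o(1)$ refers to $\eta\to0$ with the other parameters fixed. It is uniform in $k$, the initial point and the batches.

Put $h=\eta/(\nu\epsilon)$, so that $x_{k+1}=x_k-h(\epsilon D_k)(\nu m_k)$. Before an exit from $\mathcal N$, all steps have length $o(1)$. Lemma 1 gives

$$\nu m_k=a_kZ(x_k)+O(\nu)+o(1),\qquad s_k=\sqrt{b_k}\,\Phi(x_k)+O(\nu)+o(1). \tag{9}$$

The entries of $\epsilon D_k$ lie in $[\epsilon/(\gamma+\epsilon),1]$. So the error in Lemma 5 always satisfies $r_k=O(1)$, and the indices $k<h^{-1/2}$ contribute $o(1)$ to $h\sum\|r_k\|$. For later indices, $a_k$ and $b_k$ are $1-o(1)$.

Call a later index $k$ *exceptional for $i$* if $x_k\in\operatorname{supp}\sigma_i$ and $|\tau'(x_{k,i}/\nu)|\ne1$. If $k$ is exceptional for no $i$, then (9) and $\epsilon/(\sigma_i+\epsilon)=D_{ii}$ give $r_k=O(\nu)+o(1)$.

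It remains to count the indices that are exceptional for a given $i$. By Proposition 1(ii), there is $t_0>0$, independent of the parameters listed above, such that the iterates stay in one $O_j$ for $t_0/h$ steps after an exceptional index. During this stretch, Proposition 1(i) and (9) show that $x_{k,i}$ moves monotonically, with steps between two positive constants times $h$.

This coordinate therefore meets $O(1/\nu)$ exceptional intervals. Each has length $\nu^2$ and contains at most $O(\nu^2/h)+1$ iterates. A block of $\lceil T/h\rceil$ steps needs only $O(1)$ such stretches to cover its exceptional indices. Summing over $i$, every block satisfies

$$h\sum\|r_k\|\le O(\nu)+o(1).$$

Fix $\nu$ so that the first term is at most $\delta_0/2$. This fixes the instance independently of $\alpha_1,\alpha_2,\beta_1,\beta_2,K$. For each choice of these parameters, Lemma 5 applies once $\eta$ is small. □

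# D PROOF OF THEOREM 4

*An unstable linear system.* Put

$$c=(1,\tfrac12,\tfrac13)^T,\qquad w=(12,-42,30)^T,\qquad v=(-8,42,-36)^T,$$

$$E=\operatorname{diag}(1,2,3),\qquad M=-E(I+2wc^T).$$

Then $c^Tw=c^Tv=1$, $c^TEw=0$ and $Mv=2v$. Since $\operatorname{tr}M=-6$ and $\det M=-18$, the other eigenvalues of $M$ are $1$ and $-9$.

Consequently, the map $A=(I-vc^T)M-2I$ on $c^\perp$ has eigenvalues $-1$ and $-11$. Let $\|\cdot\|_*$ be a Euclidean norm on $c^\perp$ in which its eigenvectors are orthonormal. Then $\|I+hA\|_*\le1-h$ for $0\le h\le1/11$.

*The function.* For small $\nu>0$, let $\psi\ge0$ be smooth and 1-periodic, supported in $(0,\nu)+\mathbb Z$, with integral 1 per period. Put $W=3/(1+2\psi)\in(0,3]$. For $z\ge1$, define

$$\varphi'(z)=\exp\int_0^{\ln z}\frac{dt}{W(t)}.$$

Then $\ln(\varphi'(z)/z)=\frac23\int_0^{\ln z}(\psi-1)\,dt$, so $\varphi'(z)/z\in[1/2,2]$. Hence $\varphi''(z)=\varphi'(z)/(zW(\ln z))$ lies between positive constants. Extend $\varphi$ smoothly to $\mathbb R$, keeping this property. Set

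$$F(x)=\varphi(z)+\frac\nu2\|x-zw\|^2,\qquad z=c^Tx.$$

This function satisfies Assumption 1. It is separable in the linear coordinates $(z,x-zw)$, so $N=x-zw+(\varphi'/\varphi'')w$. On the half-space $z\ge1$, the map $N$ is therefore Lipschitz, and

$$-EN(x)=Mx+(3-W(\ln z))\,zEw. \tag{10}$$

Write $x=z(v+y)$ with $y\in c^\perp$. Let $\mathcal C=\{z\ge1,\ \|y\|_*\le\varrho\}$ for a small absolute constant $\varrho$. On $\mathcal C$,

$$\nabla F=\varphi'(z)(c+O(\nu)),\qquad N=O(z).$$

Here and below, constants in $O(\cdot)$ are absolute.

*The iterates stay in $\mathcal C$.* Start with $\|y_0\|_*<\varrho/2$ and with $z_0$ large, depending on $\nu$ and the hyper-parameters. Suppose inductively that $x_0,\dots,x_k\in\mathcal C$ and $z_0\le\dots\le z_k$.

For $j\le k$ we have $m_j=O(z_j)$ and $s_j\ge\sqrt{1-\beta_2}\,|\nabla F(x_j)|$. The step lengths are thus bounded independently of $j$ and $z_0$. By Lemma 1, the same is true of

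$$m_k-a_kN(x_k)\qquad\text{and}\qquad s_k+\epsilon-\sqrt{b_k}\,\nabla F(x_k).$$

Put $h_k=\eta_ka_k/(\sqrt{b_k}\,\varphi'(z_k))$. Since $E=\operatorname{diag}(1/c_i)$, for large $z_0$ we have $h_k\le\nu$ and

$$x_{k+1}=x_k-h_k\big(EN(x_k)+O(\nu z_k)\big).$$

Let $t_k=\ln z_k$, and let $\iota_k$ be the indicator of $W(t_k)\ne3$. Using (10) and $c^TEw=0$, we obtain

$$\frac{z_{k+1}}{z_k}=1+h_k\big(2+c^TMy_k+O(\nu)\big),$$

$$y_{k+1}=(I+h_kA)y_k+h_k\,O\big(\|y_k\|_*^2+\nu+\iota_k\big).$$

For small $\varrho$ and $\nu$, it follows that

$$h_k\le t_{k+1}-t_k\le3h_k,\qquad\|y_{k+1}\|_*\le(1-h_k/2)\|y_k\|_*+h_k\,O(\nu+\iota_k).$$

The same bounds hold at all earlier indices. Unrolling the second one gives

$$\|y_{k+1}\|_*\le\|y_0\|_*+O(1)\sum_{j\le k}h_j(\nu+\iota_j)\exp\big(-(t_{k+1}-t_{j+1})/6\big).$$

For each integer $l$, the indices with $t_j\in[l,l+1)$ satisfy $\sum h_j\le1+3\nu$ and $\sum h_j\iota_j\le4\nu$. Summing a geometric series over $l$ yields

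$$\|y_{k+1}\|_*\le\varrho/2+O(\nu).$$

Fix $\nu$ so small that the right side is at most $\varrho$. This choice, and hence $F$, does not depend on the hyper-parameters. The induction is complete.

Finally, $z_{k+1}-z_k\ge h_kz_k\ge\eta_k(1-\beta_1)/2$. Since $\sum_k\eta_k=\infty$, we get $z_k\to\infty$, and so $\|x_k\|\to\infty$. □
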